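\documentclass[english,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\IB}{\mathrm{IB}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sL}{\mathsf{L}}

\begin{document}
\title{A Short Proof of Second-Order Achievability for Oblivious Relaying and Noisy Lossy Source Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu, Heidari Advary and Li bounded, to second order, the rate at which an oblivious relay must describe its observation, for both fixed-length and variable-length descriptions. We give a short, self-contained proof of both bounds with the same remainder terms, and of the corresponding bounds for noisy lossy source coding. One construction serves for all of them: every typical observation is covered by a codeword whose information density has a prescribed value. The proof uses type counting and standard estimates for sums of independent random variables. We assume finite alphabets and an interior condition on the optimal test channel. This condition is also used in the original proof, and it holds automatically if the channel has no zero transition probabilities. An example shows that the fixed-length bound can fail without it. The original smoothness assumptions are not needed.
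\end{abstract}

\begin{IEEEkeywords}
Oblivious relay channel, information bottleneck, noisy lossy source coding, second-order asymptotics, method of types.
\end{IEEEkeywords}

\section{Introduction}

In the \emph{oblivious relay channel}, or \emph{information bottleneck channel}, a codeword $X^n$ from an i.i.d.\ random codebook passes through a memoryless channel $P_{Y|X}$. The output $Y^n$ reaches a relay that has no access to the codebook. The relay forwards a description $W$, from which the decoder must find the message. For a message rate $\sC$, the least asymptotic description rate \cite{sanderovich} is the \emph{information bottleneck} \cite{tishby}
\begin{equation}
\IB(\sC):=\min_{P_{U|Y}:\,I(X;U)\ge\sC}I(Y;U),\qquad X\to Y\to U.\label{eq:ib}
\end{equation}

Liu, Heidari Advary and Li \cite{liu} refined the achievability part. For a minimizer in \eqref{eq:ib} and $\lambda^*:=\IB'(\sC)$, they defined
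\begin{equation}
\mathrm{VIB}(\sC):=\Var\big[\iota_{Y;U}(Y;U)-\lambda^*\iota_{X;U}(X;U)\big],\qquad
\mathrm{CVIB}(\sC):=\E\big[\Var[\lambda^*\iota_{X;U}(X;U)\,|\,Y,U]\big].\label{eq:vib}
\end{equation}
Under regularity conditions, they showed that error probability $\epsilon$ is attained at blocklength $n$ by a fixed-length description of rate
\begin{equation}
\IB(\sC)+\sqrt{\frac{\mathrm{VIB}(\sC)}{n}}\,Q^{-1}(\epsilon)+O\Big(\frac{\log n}{n}\Big),\label{eq:fl}
\end{equation}
and by a variable-length description of expected rate
\begin{equation}
(1-\epsilon)\bigg(\IB(\sC)+\sqrt{\frac{\ln n}{n}\mathrm{CVIB}(\sC)}\bigg)+O\Big(\frac{1}{\sqrt n}\Big).\label{eq:vl}
\end{equation}
Their proof combines the second-order analysis of noisy lossy source coding by Kostina and Verd\'u \cite{kv16}, the strong functional representation lemma \cite{sfrl} and the Poisson matching lemma \cite{pml}.

In this paper, we prove \eqref{eq:fl} and \eqref{eq:vl} without these three results. We assume finite alphabets, $0<\epsilon<1$, $0<\sC<I(X;Y)$, and the \emph{interior condition}
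\begin{equation}
\E\Big[\max_{u:\,P_U(u)>0}\E[\iota_{X;U}(X;u)\,|\,Y]\Big]>\sC.\label{eq:int}
\end{equation}
This says that, for the distortion measure $-\iota_{X;U}$, the level $-\sC$ lies above the least attainable distortion. It holds automatically when $\iota_{X;U}$ is real-valued, as distortion measures are in \cite{liu}. It is also a hypothesis of the source coding theorems applied there, although \cite[Theorems 7 and 9]{liu} do not repeat it. If infinite values are allowed and \eqref{eq:int} is dropped, then \eqref{eq:fl} can be false (Section~\ref{sec:cond}). We do not need the differentiability and support assumptions of \cite{liu}.

The idea is to prescribe the information density of the relay's codeword rather than its distortion. Given a typical $y^n$, take a jointly typical $u^n$ and change one letter at a time until $\iota(y^n;u^n)$ reaches a target $t$. Type counting shows that $2^{t+O(\log n)}$ codewords supply such a $u^n$ for every typical $y^n$. The optimality of $P_{U|Y}$ then gives an exact formula for the decoding metric, in which the only random terms are two sums of independent variables. One choice of $t$ gives \eqref{eq:fl}. Another choice, with a one-bit erasure flag, gives \eqref{eq:vl}. The test channel stays fixed throughout, so no rate-distortion function has to be expanded.

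\section{Related Works}

\subsection{Oblivious Relaying}

The model and its first-order limit are due to Sanderovich, Shamai, Steinberg and Kramer \cite{sanderovich}. From \cite{liu} we keep the reduction to noisy lossy source coding with distortion $-\iota_{X;U}$, and the margin of $\sqrt{\ln n}$ standard deviations in the variable-length code. We decode by Shannon's threshold rule \cite{shannon}. The one-shot bounds of \cite{liu} are neither used nor reproved.

\subsection{Noisy Lossy Source Coding}

The problem goes back to Dobrushin and Tsybakov \cite{dobrushin}, and its dispersion was found in \cite{kv16}. The achievability proof there passes from a one-shot bound to a rate-distortion function at the empirical type and a shifted distortion level. That function and an associated variance are then expanded under smoothness assumptions. We avoid these steps, but we keep from \cite{kv16} the separation into tilted information and conditionally independent noise, each approximated by a Gaussian. Spending the error budget on discarded sequences is the device of \cite{koga,kpv}. The identity in Lemma~\ref{lem:id} is classical \cite{csiszar74}, and our proof of it is one step of Blahut's iteration \cite{blahut}.

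\subsection{Covering and Perturbed Types}

Lemma~\ref{lem:cover} is a variant of the type covering lemma \cite{ck}, which Ingber and Kochman \cite{ingber} applied to dispersion together with a Taylor expansion of the rate-distortion function. The closest approach to ours is that of Li and Li \cite{lili}. They perturb a conditional type according to the source type, and recover the achievability of the noisy dispersion among other results. Their framework uses a multivariate central limit theorem in the L\'evy--Prokhorov metric, couplings across blocklengths and the Poisson matching lemma. For noiseless sources, Tan \cite{tan} obtains even the third-order term without smoothness assumptions, through a saddlepoint analysis and a distortion-ball estimate. The last assertion of Lemma~\ref{lem:id} also appears there. Our contribution is the covering at a prescribed information density, and the short derivation of both kinds of code from it.

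\paragraph*{Notations}
Alphabets are finite, all letters of $\mathcal X$ and $\mathcal Y$ have positive probability, and $\log$ has base $2$. Write $\iota_{X;Y}(x;y):=\log\frac{P_{X,Y}(x,y)}{P_X(x)P_Y(y)}$, and $\hat P_{y^n}$ for the type of $y^n$. Single-letter information densities are extended to sequences by summation. The variable $G$ is standard Gaussian and independent of everything else, and $Q(s):=\Prob(G>s)$. Put $\delta_n:=\sqrt{(\ln n)/n}$. Throughout, $n$ is sufficiently large.

\section{Preliminaries}

We recall three standard facts. First, let $\mathcal T_n:=\{y^n:\|\hat P_{y^n}-P_Y\|_\infty\le\delta_n\}$. For i.i.d.\ $Y^n$, Hoeffding's inequality gives
\begin{equation}
\Prob(Y^n\notin\mathcal T_n)\le 2|\mathcal Y|/n^2.\label{eq:typ}
\end{equation}

Second, if $\hat P\ll P$ is the type of a sequence in $\mathcal A^n$, then \cite[Lemma 2.6]{ck} and $\ln x\le x-1$ give
\begin{equation}
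P^n(\text{type class of }\hat P)\ge(n+1)^{-|\mathcal A|}2^{-nD(\hat P\|P)},\qquad
D(\hat P\|P)\le(\log e)\sum_{a:P(a)>0}\frac{(\hat P(a)-P(a))^2}{P(a)}.\label{eq:types}
\end{equation}

Third, let $N$ be a sum of independent zero-mean variables, each at most $b$ in absolute value, with $\Var[N]=\sigma^2>0$. The Berry--Esseen theorem \cite[Section XVI.5]{feller} gives
\begin{equation}
\sup_s|\Prob(N>s)-\Prob(\sigma G>s)|\le 6b/\sigma.\label{eq:be}
\end{equation}
We also use $Q(\sqrt{\ln n})\le1/\sqrt n$.

\section{Noisy Lossy Source Coding}

Let $(X_i,Y_i)$ be i.i.d.\ with law $P_{X,Y}$. An encoder maps $Y^n$ to a description $W$, and a decoder maps $W$ to $\hat Z^n$. A fixed-length code has $\sL_W$ possible descriptions. In a variable-length code, $W$ is a word of length $|W|$ from a binary prefix-free code. The distortion measure is $d:\mathcal X\times\mathcal Z\to\mathbb R\cup\{+\infty\}$, and $\bar d(y,z):=\E[d(X,z)|Y=y]$.

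Fix $\lambda>0$ and a channel $P_{Z|Y}$ that minimizes $I(Y;Z)+\lambda\E[d(X,Z)]$, where $X\to Y\to Z$ and the minimum is assumed finite. Delete from $\mathcal Z$ the letters with $P_Z(z)=0$. Let $\mathcal S$ be the support of $P_{Y,Z}$, and write $\iota:=\iota_{Y;Z}$ and
\[
\sR:=I(Y;Z),\quad \sD:=\E[d(X,Z)],\quad
\mathrm V:=\Var[\iota(Y;Z)+\lambda d(X,Z)],\quad
\CV:=\lambda^2\,\E\big[\Var[d(X,Z)|Y,Z]\big].
\]
The interior condition now reads
\begin{equation}
\sD>\E\big[\min_z\bar d(Y,z)\big].\label{eq:intd}
\end{equation}
We bound the probability of $\mathcal E:=\{\sum_i d(X_i,\hat Z_i)>n\sD-\log n\}$, which contains the usual excess-distortion event.

\begin{thm}\label{thm:nlsc}
Assume \eqref{eq:intd} and $0<\epsilon<1$. For large $n$, the bound $\Prob(\mathcal E)\le\epsilon-1/\sqrt n$ is attained by
\begin{itemize}
\item[(a)] a variable-length code with $\E[|W|]\le(1-\epsilon)\big(n\sR+\sqrt{\CV\,n\ln n}\big)+O(\sqrt n)$;
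\item[(b)] a fixed-length code with $\log\sL_W\le n\sR+\sqrt{n\mathrm V}\,Q^{-1}(\epsilon)+O(\log n)$.
\end{itemize}
\end{thm}

Suppose that $d$ is real-valued and that a level $\sD$ is given strictly between the least attainable distortion and $\min_z\E[d(X,z)]$. By convexity, any channel attaining the noisy rate-distortion function $R(\sD)>0$ is of the above kind with $\lambda=-R'(\sD)$. Lemma~\ref{lem:id} shows that it satisfies \eqref{eq:intd}. Theorem~\ref{thm:nlsc} therefore contains \cite[Theorem 4]{liu} and, for real-valued $d$, the achievability part of \cite[Theorem 5]{kv16}.

We begin the proof with the only consequence of optimality that is needed.

\begin{lemma}\label{lem:id}
There is a function $\jmath:\mathcal Y\to\mathbb R$ with $\E[\jmath(Y)]=\sR$ and
\begin{equation}
\iota(y;z)+\lambda(\bar d(y,z)-\sD)=\jmath(y)\qquad\text{for all }(y,z)\in\mathcal S.\label{eq:id}
\end{equation}
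Condition \eqref{eq:intd} holds if and only if there are $(y_0,z_0),(y_0,z_1)\in\mathcal S$ with $\Delta:=\iota(y_0;z_1)-\iota(y_0;z_0)>0$. In particular, it holds if $d$ is real-valued and $\sR>0$.
\end{lemma}
\begin{IEEEproof}
Define a channel $P'(z|y):=P_Z(z)2^{\jmath(y)-\lambda(\bar d(y,z)-\sD)}$, with $\jmath(y)$ chosen to normalize it, and let $Z'$ be its output. Optimality and $D(P_{Z'}\|P_Z)\ge0$ give
\begin{align*}
\sR&\le I(Y;Z')+\lambda(\E[d(X,Z')]-\sD)
\le\E\Big[\log\frac{P'(Z'|Y)}{P_Z(Z')}+\lambda(\bar d(Y,Z')-\sD)\Big]\\
&=\E[\jmath(Y)]=\sR-\E\big[D(P_{Z|Y}(\cdot|Y)\,\|\,P'(\cdot|Y))\big].
\end{align*}
Hence $P_{Z|Y}=P'$. This proves the first assertion and shows that $\mathcal S=\{\bar d<\infty\}$. So \eqref{eq:intd} fails exactly when $\bar d(y,z)$, or equivalently $\iota(y;z)$, depends only on $y$ for $(y,z)\in\mathcal S$. For real-valued $d$, this forces $P_{Z|Y}(\cdot|y)=P_Z$, and so $\sR=0$.
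\end{IEEEproof}

Assume \eqref{eq:intd} from now on. Then $\Delta>0$, and hence $\sR>0$. Let $t$ be any number with
\begin{equation}
|t-n\sR|\le(\sqrt{\CV}+1)\,n\delta_n.\label{eq:t}
\end{equation}
No constant below depends on $n$, $t$ or $y^n$.

\begin{lemma}\label{lem:cover}
There is a codebook in $\mathcal Z^n$, of size $\sL_W$ with $\log\sL_W\le t+O(\log n)$, that contains for each $y^n\in\mathcal T_n$ a word $z^n$ with
\begin{equation}
\hat P_{y^n,z^n}\ll P_{Y,Z},\qquad\|\hat P_{y^n,z^n}-P_{Y,Z}\|_\infty=O(\delta_n),\qquad t\le\iota(y^n;z^n)\le t+\Delta.\label{eq:match}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Fix $y^n\in\mathcal T_n$. Choose $z^n$ so that each pair $(y,z)$ occurs $n\hat P_{y^n}(y)P_{Z|Y}(z|y)$ times, rounded up or down. The first two properties hold, and therefore $\iota(y^n;z^n)=t+O(n\delta_n)$. At a position where $y_i=y_0$, replacing $z_0$ by $z_1$ raises $\iota(y^n;z^n)$ by $\Delta$, and the reverse replacement lowers it by $\Delta$. There are $\Theta(n)$ positions of each kind. So $O(n\delta_n)$ replacements give the third property while preserving the first two.

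Let $\mathcal M$ be the set of words having the same joint type with $y^n$ as this $z^n$. All of them satisfy \eqref{eq:match}. By symmetry, $P^n_{Z|Y}(\mathcal M|y^n)$ is the $P_{Y,Z}^n$-probability of the joint type class conditional on the type of $Y^n$. It is thus at least the unconditional probability. Since $n\delta_n^2=\ln n$, \eqref{eq:types} gives a constant $k$ such that
\[
P_Z^n(\mathcal M)\ge2^{-t-\Delta}P^n_{Z|Y}(\mathcal M|y^n)\ge2^{-t}n^{-k}.
\]
Draw $\lceil2^tn^{k+2}\rceil$ words independently from $P_Z^n$. They all miss $\mathcal M$ with probability at most $e^{-n^2}$. As $|\mathcal Y|^ne^{-n^2}<1$, some codebook serves every $y^n\in\mathcal T_n$.
\end{IEEEproof}

Consider the code that sends the index of such a word when $y^n\in\mathcal T_n$, and an arbitrary index otherwise.

\begin{lemma}\label{lem:err}
There is a constant $c$ such that, for this code and every $y^n\in\mathcal T_n$,
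\[
\Prob(\mathcal E\,|\,Y^n=y^n)\le\Prob\big(\jmath(y^n)+\sqrt{n\CV}\,G>t-c\log n\big)+O(1/\sqrt n).
\]
\end{lemma}
\begin{IEEEproof}
Condition on $Y^n=y^n$, which fixes the codeword $z^n$. Then $N:=\lambda\sum_i(d(X_i,z_i)-\bar d(y_i,z_i))$ is a sum of independent zero-mean terms. They are bounded because $(y_i,z_i)\in\mathcal S$. Summing \eqref{eq:id} gives
\[
\lambda\Big(\sum_i d(X_i,z_i)-n\sD\Big)=\jmath(y^n)+N-\iota(y^n;z^n),
\]
so $\mathcal E$ implies $\jmath(y^n)+N>t-\lambda\log n$. If $\CV=0$, then $N=0$ and we are done. Otherwise, \eqref{eq:match} shows that $\sigma^2:=\Var[N]=n\CV+O(n\delta_n)$, and so $\sigma=\sqrt{n\CV}+O(\sqrt{\ln n})$. By \eqref{eq:be}, replacing $N$ with $\sigma G$ changes the probability by $O(1/\sqrt n)$. Finally, $|\sigma G-\sqrt{n\CV}\,G|=O(\log n)$ unless $|G|>\sqrt{\ln n}$, an event of probability at most $2/\sqrt n$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:nlsc}]
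Both choices of $t$ below satisfy \eqref{eq:t} for large $n$.

(a) By Chebyshev's inequality and \eqref{eq:typ}, there is a constant $a$ such that $\mathcal G:=\{y^n\in\mathcal T_n:\jmath(y^n)\le n\sR+a\sqrt n\}$ has probability at least $1-\epsilon/2$. Take
\[
t=n\sR+a\sqrt n+\sqrt{\CV\,n\ln n}+c\log n.
\]
For $y^n\in\mathcal G$, Lemma~\ref{lem:err} gives $\Prob(\mathcal E|Y^n=y^n)\le Q(\sqrt{\ln n})+O(1/\sqrt n)\le c_1/\sqrt n$ for some constant $c_1$. Each sequence has exponentially small probability, so we can shrink $\mathcal G$ until
\[
(c_1+1)/\sqrt n\le\Prob(Y^n\in\mathcal G)-(1-\epsilon)\le(c_1+2)/\sqrt n.
\]
If $Y^n\in\mathcal G$, send a $1$ followed by the index in $\lceil\log\sL_W\rceil$ bits. Otherwise send a single $0$. This code is prefix-free, and
\[
\Prob(\mathcal E)\le\Prob(Y^n\notin\mathcal G)+c_1/\sqrt n\le\epsilon-1/\sqrt n,\qquad
\E[|W|]\le1+\big(1-\epsilon+O(1/\sqrt n)\big)\big(t+O(\log n)\big),
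\]
which gives (a).

(b) By \eqref{eq:id} and the law of total variance given $(Y,Z)$, we have $\mathrm V=\Var[\jmath(Y)]+\CV$. Average Lemma~\ref{lem:err} over $Y^n$, using \eqref{eq:typ}. For each value of $G$, apply \eqref{eq:be} to $\jmath(Y^n)-n\sR$; this step is unnecessary if $\Var[\jmath(Y)]=0$. Adding the two independent Gaussians, we obtain a constant $c_2$ with
\[
\Prob(\mathcal E)\le\Prob\big(n\sR+\sqrt{n\mathrm V}\,G>t-c\log n\big)+c_2/\sqrt n.
\]
Take $t=n\sR+\sqrt{n\mathrm V}\,Q^{-1}\big(\epsilon-(c_2+1)/\sqrt n\big)+c\log n$. Then $\Prob(\mathcal E)\le\epsilon-1/\sqrt n$, also when $\mathrm V=0$. Since $Q^{-1}$ is Lipschitz near $\epsilon$, (b) follows.
\end{IEEEproof}

\section{Information Bottleneck Channel}

The message $M$ is uniform on $\{1,\ldots,\sL\}$. The codewords $\bar X^n(1),\ldots,\bar X^n(\sL)$ are drawn independently from $P_X^n$ and revealed to the encoder and the decoder. The encoder sends $X^n=\bar X^n(M)$, the relay forms $W$ from $Y^n$ (possibly with private randomness), and the decoder outputs $\hat M$. Among schemes with $\sL\ge2^{n\sC}$ and $P_e:=\Prob(\hat M\ne M)\le\epsilon$, let $\mathsf B_{\mathrm F}^*(n,\sC,\epsilon)$ be the least value of $n^{-1}\log\sL_W$ for fixed-length descriptions. Let $\mathsf B_{\mathrm V}^*(n,\sC,\epsilon)$ be the infimum of $n^{-1}\E[|W|]$ for prefix-free descriptions.

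Fix $0<\sC<I(X;Y)$ and a minimizer $P_{U|Y}$ in \eqref{eq:ib}, and let $\mathcal U$ be the support of $P_U$. We evaluate \eqref{eq:vib} at this minimizer. In \cite{liu}, ties are broken in favor of the smallest variance, which is one permitted choice here. Put $d(x,u):=-\iota_{X;U}(x;u)$.

\begin{lemma}\label{lem:red}
Assume \eqref{eq:int}. Then $\lambda^*=\IB'(\sC)$ exists, and Theorem~\ref{thm:nlsc} applies with $Z=U$, $\lambda=\lambda^*$ and
\[
(\sR,\sD,\mathrm V,\CV)=\big(\IB(\sC),-\sC,\mathrm{VIB}(\sC),\mathrm{CVIB}(\sC)\big).
\]
A relay that uses either of its codes supports $\sL=\lceil2^{n\sC}\rceil$ messages with $P_e\le\epsilon$.
\end{lemma}
\begin{IEEEproof}
The function $\IB$ is convex by time sharing. Let $\lambda$ be a subgradient at $\sC$, so that $\lambda\ge\IB(\sC)/\sC\ge1$. For any channel $P_{\tilde U|Y}$ into $\mathcal U$, we have $I(X;\tilde U)+\E[d(X,\tilde U)]=\E[D(P_{X|\tilde U}(\cdot|\tilde U)\|P_{X|U}(\cdot|\tilde U))]\ge0$. Hence
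\[
I(Y;\tilde U)+\lambda\E[d(X,\tilde U)]\ge I(Y;\tilde U)-\lambda I(X;\tilde U)\ge\IB(\sC)-\lambda\sC\ge I(Y;U)-\lambda I(X;U).
\]
The two ends agree when $\tilde U=U$. So $P_{U|Y}$ minimizes the left side, $I(X;U)=\sC$, and \eqref{eq:int} is the same as \eqref{eq:intd}. Subtracting \eqref{eq:id} at the two pairs in Lemma~\ref{lem:id} determines $\lambda$ uniquely, so $\lambda=\IB'(\sC)$.

Averaged over the codebook, $(X^n,Y^n)$ is i.i.d.\ with law $P_{X,Y}$, so the relay can use the codes of Theorem~\ref{thm:nlsc}. The decoder recovers $\hat U^n$ from $W$ and looks for a unique $m$ with
\[
\iota_{X;U}(\bar X^n(m);\hat U^n)\ge n\sC+\log n.
\]
The transmitted codeword passes this test unless $\mathcal E$ occurs. Every other codeword is independent of $\hat U^n$, and $\E[2^{\iota_{X;U}(\bar X^n;u^n)}]=1$ for $\bar X^n\sim P_X^n$ and each $u^n$. By Markov's inequality, it passes with probability at most $2^{-n\sC}/n$. Therefore $P_e\le\Prob(\mathcal E)+(\sL-1)2^{-n\sC}/n\le\epsilon-1/\sqrt n+1/n\le\epsilon$.
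\end{IEEEproof}

\subsection{Variable-length Description}

Lemma~\ref{lem:red} and Theorem~\ref{thm:nlsc}(a) give the bound of \cite[Theorem 7]{liu}.

\begin{thm}\label{thm:vl}
Let $0<\epsilon<1$ and $0<\sC<I(X;Y)$. For any minimizer in \eqref{eq:ib} satisfying \eqref{eq:int},
\[
\mathsf B_{\mathrm V}^*(n,\sC,\epsilon)\le(1-\epsilon)\bigg(\IB(\sC)+\sqrt{\frac{\ln n}{n}\mathrm{CVIB}(\sC)}\bigg)+O\Big(\frac1{\sqrt n}\Big).
\]
\end{thm}

\subsection{Fixed-length Description}

Lemma~\ref{lem:red} and Theorem~\ref{thm:nlsc}(b) give the bound of \cite[Theorem 9]{liu}.

\begin{thm}\label{thm:fl}
Let $0<\epsilon<1$ and $0<\sC<I(X;Y)$. For any minimizer in \eqref{eq:ib} satisfying \eqref{eq:int},
\[
\mathsf B_{\mathrm F}^*(n,\sC,\epsilon)\le\IB(\sC)+\sqrt{\frac{\mathrm{VIB}(\sC)}{n}}\,Q^{-1}(\epsilon)+O\Big(\frac{\log n}{n}\Big).
\]
\end{thm}

\subsection{Comparison of the Assumptions}\label{sec:cond}

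The two assumptions printed in \cite[Theorems 7 and 9]{liu} concern
\[
\tilde R(\sC):=\min_{P_{\tilde U|Y}:\,\E[\iota_{X;U}(X;\tilde U)]\ge\sC}I(Y;\tilde U),
\]
the noisy rate-distortion function of the fixed distortion measure $-\iota_{X;U}$. They require it to be twice continuously differentiable in $P_Y$, with a locally constant optimal output support. We have used neither.

In \cite{liu}, distortion measures are real-valued. Under this convention \eqref{eq:int} is automatic by Lemma~\ref{lem:id}, so Theorems~\ref{thm:vl} and~\ref{thm:fl} contain the original statements. This applies in particular whenever $P_{Y|X}$ has no zero entries.

If $\iota_{X;U}=-\infty$ is allowed, the proofs in \cite{liu} still need \eqref{eq:int}. They invoke \cite[Theorems 3 and 4]{liu}, which assume it, and they differentiate $\tilde R$ at $\sC$. The printed assumptions by themselves imply \eqref{eq:int} in all but one case. Indeed, let $m(y):=\max_u\E[\iota_{X;U}(X;u)|Y=y]$. Finiteness of $\tilde R(\sC)$ near $P_Y$ means that $\E[m(Y)]\ge\sC$ for all nearby distributions. So either \eqref{eq:int} holds, or $m(y)=\sC$ for every $y$.

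Neither proof covers this last case. The Appendix shows that \eqref{eq:fl} can be false there, so the interior condition cannot be dropped from Theorem~\ref{thm:fl}. We make no claim about \eqref{eq:vl} in that case.

\section{Concluding Remarks}

Under the interior condition, both second-order bounds for oblivious relaying follow from one covering lemma and the identity \eqref{eq:id}. The proof also explains why the two variances differ. A fixed-length code pays for the fluctuations of both $\jmath(Y^n)$ and the noise $N$. A variable-length code can discard the observations with large $\jmath(Y^n)$, but the relay does not see $N$, and so its variance remains. We have not addressed whether Theorems~\ref{thm:vl} and~\ref{thm:fl} are tight.

\appendix[Failure of the Fixed-length Bound Without the Interior Condition]

Nothing in this appendix is used in the proofs above. Let $Y=(A,B)$ consist of two independent fair bits, and let $A'$ be $A$ flipped with probability $1/4$. According to an independent fair coin, let $X=Y$ or $X=A'$; the value of $X$ reveals the coin. Write $h$ for the binary entropy, $c_0:=1-h(1/4)$, and $\sC:=I(X;A)=(1+c_0)/2<I(X;Y)$.

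\begin{prop}
For this channel and this $\sC$, the derivative $\IB'(\sC)$ exists and both printed assumptions on $\tilde R$ hold. Nevertheless, for each $\epsilon\in(1/2,1)$, the rate \eqref{eq:fl} is not achievable.
\end{prop}
\begin{IEEEproof}
\emph{The assumptions.} Every $U$ satisfies $I(Y;U)=2I(X;U)-I(A';U)\ge2I(X;U)-c_0$, with equality exactly when $U$ determines $A$. Time sharing between $U=A$ and $U=Y$ attains this line to the right of $\sC$. Taking $U$ to be $A$ flipped with probability $\eta$ gives $I(X;U)=\sC-h(\eta)/2-O(\eta)$, and misses the line by $O(\eta)=o(h(\eta))$. Thus $\IB(\sC)=1$ and $\lambda^*=2$.

Every minimizer determines $A$ and is independent of $B$ given $A$. Hence $\mathrm{VIB}(\sC)=4v$, where $v:=\Var[\iota_{X;A}(X;A)]>0$. With $U=A$, the only feasible choice in $\tilde R(\sC)$ is $\tilde U=A$, and it is feasible for every $P_Y$. So $\tilde R(\sC)=H(A)$ near the uniform distribution, and both assumptions hold.

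\emph{Two likelihood ratios.} Suppose that \eqref{eq:fl} is achievable. Then there are schemes with $P_e\le\epsilon$ and $\log\sL_W\le n-s+O(\log n)$, where $s:=2\sqrt{nv}\,Q^{-1}(1-\epsilon)>0$. Let $q_i$ and $r_i$ be the laws of $Y_i$ and $X_i$ given $\mathcal F_{i-1}:=\sigma(W,X^{i-1},Y^{i-1})$. Note that $q_i$ depends only on $(W,Y^{i-1})$. Put
\[
\gamma_i:=\log(2q_i(Y_i)),\qquad\zeta_i:=\log\frac{r_i(X_i)}{P_{X|A}(X_i|A_i)}.
\]
We have $\E[2^{\sum_i\gamma_i}]=2^{-n}\E[P(W|Y^n)/P(W)]\le2^{-n}\sL_W$. We also have $\E[\prod_iP(X_i|W,X^{i-1})/r_i(X_i)]\le1$, a change of measure of the kind used in \cite{oohama}. By Markov's inequality, with probability at least $1-2/n$,
\begin{equation}
\sum_i\gamma_i\le-s+O(\log n),\qquad
\iota_{X^n;W}(X^n;W)\le\sum_i\iota_{X;A}(X_i;A_i)+\sum_i\zeta_i+\log n.\label{eq:markov}
\end{equation}

\emph{One-step moments.} Condition on $\mathcal F_{i-1}$, drop the index $i$, and compute all quantities under $q$. Let $\eta\le1/2$ be the probability of the less likely value of $A$, and let $\beta:=1-H(B|A)$. Then $\gamma=\log q(A)+\log(2q(B|A))$. Moreover, $\zeta=\gamma$ when $X=Y$, and $\zeta=-\iota_{A;A'}(A;A')$ otherwise. It follows that
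\[
\E[\gamma]=\beta-h(\eta),\qquad\E[2\zeta-\gamma]=-I(A;A')\le-2c_0\eta,\qquad\E[\gamma^2+\zeta^2]=O\big(\beta+\eta\log^2(1/\eta)\big).
\]
The middle bound is concavity in $\eta$. The last uses two estimates. First, $p\log^2(2p)+(1-p)\log^2(2(1-p))=O(1-h(p))$. Second, $\iota_{A;A'}$ is bounded, and is $O(\eta)$ at the likelier value of $A$.

Put $\kappa:=(\log n)^{-2}$, $\theta:=(\log n)^{-3}$ and $\xi:=2\zeta-(1+\kappa)\gamma$. Then
\[
\E[\xi]+\theta\Var[\xi]\le-2c_0\eta+\kappa h(\eta)-\kappa\beta+O(\theta)\big(\beta+\eta\log^2(1/\eta)\big)\le1/n.
\]
For the last step, the terms in $\beta$ have a nonpositive sum. The other positive terms are $O(\eta/\log n)$ if $\eta\ge n^{-2}$, and $O(n^{-2})$ otherwise.

\emph{The contradiction.} The Dubins--Savage inequality \cite{dubins} states that, for an adapted sequence $\xi_i$ with conditional means $\mu_i$ and conditional variances $v_i$, and for $\theta,b>0$,
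\[
\Prob\Big(\sum_i\xi_i\ge\sum_i(\mu_i+\theta v_i)+b\Big)\le\frac1{1+\theta b}.
\]
Take $b=n^{1/4}$ and combine this with \eqref{eq:markov}. With probability $1-o(\kappa)$,
\[
\iota_{X^n;W}(X^n;W)\le\sum_i\iota_{X;A}(X_i;A_i)-(1+\kappa)s/2+O(n^{1/4}).
\]
On the other hand, fix the codebook and sum over $w$, as in \cite{verduhan}. The probability of decoding correctly while $\iota_{X^n;W}\le n\sC-\log n$ is at most $\sL^{-1}\sum_wP_W(w)2^{n\sC}/n\le1/n$. Therefore, by \eqref{eq:be},
\[
1-\epsilon\le\Prob\big(\iota_{X^n;W}(X^n;W)>n\sC-\log n\big)+1/n\le Q\big((1+\kappa)Q^{-1}(1-\epsilon)\big)+o(\kappa).
\]
Since $Q^{-1}(1-\epsilon)>0$, the right side is $1-\epsilon-\Theta(\kappa)$, a contradiction.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{sanderovich} A. Sanderovich, S. Shamai, Y. Steinberg, and G. Kramer, ``Communication via decentralized processing,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, no. 7, 2008.
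\bibitem{tishby} N. Tishby, F. C. Pereira, and W. Bialek, ``The information bottleneck method,'' in \emph{Proc. Allerton Conf.}, 1999.
\bibitem{liu} Y. Liu, S. Heidari Advary, and C. T. Li, ``Nonasymptotic oblivious relaying and variable-length noisy lossy source coding,'' arXiv:2501.13582, 2025. Theorem numbers refer to the full version.
\bibitem{kv16} V. Kostina and S. Verd\'u, ``Nonasymptotic noisy lossy source coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, no. 11, 2016.
\bibitem{sfrl} C. T. Li and A. El Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, no. 11, 2018.
\bibitem{pml} C. T. Li and V. Anantharam, ``A unified framework for one-shot achievability via the Poisson matching lemma,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, no. 5, 2021.
\bibitem{shannon} C. E. Shannon, ``Certain results in coding theory for noisy channels,'' \emph{Information and Control}, vol. 1, 1957.
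\bibitem{dobrushin} R. Dobrushin and B. Tsybakov, ``Information transmission with additional noise,'' \emph{IRE Trans. Inf. Theory}, vol. 8, no. 5, 1962.
\bibitem{koga} H. Koga and H. Yamamoto, ``Asymptotic properties on codeword lengths of an optimal FV code for general sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, no. 4, 2005.
\bibitem{kpv} V. Kostina, Y. Polyanskiy, and S. Verd\'u, ``Variable-length compression allowing errors,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, no. 8, 2015.
\bibitem{csiszar74} I. Csisz\'ar, ``On an extremum problem of information theory,'' \emph{Studia Sci. Math. Hungar.}, vol. 9, 1974.
\bibitem{blahut} R. E. Blahut, ``Computation of channel capacity and rate-distortion functions,'' \emph{IEEE Trans. Inf. Theory}, vol. 18, no. 4, 1972.
\bibitem{ck} I. Csisz\'ar and J. K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge Univ. Press, 2011.
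\bibitem{ingber} A. Ingber and Y. Kochman, ``The dispersion of lossy source coding,'' arXiv:1102.2598, 2011.
\bibitem{lili} X. Li and C. T. Li, ``New second-order achievability bounds for coding with side information via type deviation convergence,'' arXiv:2510.20241, 2025.
\bibitem{tan} V. Y. F. Tan, ``Third-order asymptotics for fixed-length lossy compression of discrete memoryless sources,'' arXiv:2611.13573, 2026.
\bibitem{feller} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, vol. II, 2nd ed. Wiley, 1971.
\bibitem{oohama} Y. Oohama, ``Exponential strong converse for one helper source coding problem,'' \emph{Entropy}, vol. 21, no. 6, 2019.
\bibitem{dubins} L. E. Dubins and L. J. Savage, ``A Tchebycheff-like inequality for stochastic processes,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 53, no. 2, 1965.
\bibitem{verduhan} S. Verd\'u and T. S. Han, ``A general formula for channel capacity,'' \emph{IEEE Trans. Inf. Theory}, vol. 40, no. 4, 1994.
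\end{thebibliography}

\end{document}
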